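# Condition-Free Transformation of Decision Trees into Stable Fixed-Depth Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree with affine predicates can be converted into a four-layer ReLU network whose prediction is always a label that the tree assigns nearby. However, the known bound on "nearby" is proportional to a condition number $\kappa_{\mathcal S}$, which is unbounded even for trees with three leaves. Once the predicates are evaluated with an error $\eta$, no choice of the approximation parameter $\delta$ compensates for it. We show that the condition number can be removed. For every tree with $m$ leaves, changing only the biases of the first hidden layer reduces the distortion to at most $(m-1)(\eta+\delta)$. The constant $m-1$ is exactly optimal among all procedures that read the tree's own predicates, even for two classes in the plane. We then show that redundant predicates help exponentially. For a tree of height $d$, a five-layer network of polynomial size that reads at most $3md$ directions has distortion at most $27\eta\sqrt{\ln m}$, in every dimension. The same method yields condition-free guarantees for pruning thin leaves and for rounding weights.

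## 1 Introduction

Decision trees (DTs) are convenient to inspect and edit, while neural networks (NNs) are convenient to deploy. Anonymous (2027) connects the two with a training-free transformation of a DT $\mathcal S$ into a four-layer ReLU network. At every input, the network returns a label that $\mathcal S$ assigns within distance $\kappa_{\mathcal S}\delta$. Here $\delta$ is a bias parameter, and $\kappa_{\mathcal S}$ measures how close the predicates on a path come to being linearly dependent. That work lists the possible size of $\kappa_{\mathcal S}$ as a limitation.

In exact arithmetic the limitation is mild, since $\delta$ can be decreased at no cost in size. This remedy fails when the predicates are computed with an error $\eta$, as happens with rounded weights. For every $\delta$, the network can then return a label that the tree assigns no closer than $\kappa_{\mathcal S}\eta/2$. This raises the question we study: *does $\kappa_{\mathcal S}$ belong to the classifier or only to the conversion, and what is the smallest distortion that can be guaranteed for all trees with $m$ leaves?*

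We show that it belongs to the conversion. Our tool is a *template*, a second tree with the same shape and normals whose thresholds we choose so that all its cells are large. Adding these thresholds to the original biases leaves room for the whole template cell of a leaf around every input routed to that leaf. A template built from tangent balls gives the optimal bound for the tree's own predicates. A template that divides the Gaussian measure equally identifies redundant predicates that do much better.

Our main contributions are:

- We replace $\kappa_{\mathcal S}$ by $m-1$ without changing the architecture or any weight of the network (Theorem 4.3).
- We prove that no procedure reading the tree's own predicates achieves a smaller constant (Theorem 4.4).
- We reduce the constant to $O(\sqrt{\log m})$ with $O(m^2)$ redundant predicates and one more layer (Theorem 5.2).
- We derive condition-free guarantees for pruning and for quantization (Section 6).

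## 2 Related Work

**Decision trees to neural networks.** Layered encodings of DTs go back to Sethi (1990). Panda et al. (2026) encode oblique trees exactly as argmax networks, and Kumar (2026) studies the norm that shallow networks need to represent axis-aligned trees. Brunck et al. (2026) show that two hidden layers can simulate any ReLU network. These results concern exact evaluation. The closest work is Anonymous (2027), whose guarantee is an error bound of the type introduced by Hoffman (1952). We use its network and show how to avoid that bound.

**Robust geometric computation.** Returning the correct answer for a nearby input is backward stability, which Guibas et al. (1989) developed for imprecise geometric predicates. Fortune (1999) rounds three-dimensional polyhedral subdivisions at the cost of a polynomial increase in size. Our rounding result asks only for a nearby label, but it holds in every dimension and adds no nodes.

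**Convex partitions and Gaussian measure.** If convex sets cover a ball, their inradii sum to at least its radius (Kadets, 2005). Bezdek & Bezdek (1995) treat successive hyperplane cuts, and Akopyan & Karasev (2012) treat more general partitions by translating them. Kadets' theorem implies that every point is close to a leaf that survives pruning. We show that the same tree, with shifted thresholds, finds such a leaf. Section 5 uses two known ideas. One is voting over Gaussian shifts, as in randomized smoothing (Cohen et al., 2019). The other, familiar from discrepancy theory (Eldan & Singh, 2018), is that a convex set of large Gaussian measure has few thin directions.

## 3 Preliminaries

We write $\alpha(z)=\max\{z,0\}$ for the ReLU, $B(x,r)$ for the closed Euclidean ball, and $\gamma$ for the standard Gaussian measure on $\mathbb R^n$. Layer counts include the input and output layers.

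**Decision trees.** A DT $\mathcal S$ on $\mathbb R^n$ has $m\ge2$ leaves and height $d$. Each internal node $u$ has a predicate $p^u(x)=w^u\cdot x+b^u$ with $\|w^u\|=1$, and sends $x$ to the left exactly when $p^u(x)\le0$. The decision $f_{\mathcal S}(x)$ is the label $\ell(v)$ of the leaf $v$ that is reached.

Let $P(v)$ be the set of ancestors of $v$. For $u\in P(v)$, put $s_u^v=1$ if the path to $v$ turns left at $u$, and $s_u^v=-1$ otherwise. Define

$$P_v=\{x: s_u^v\,p^u(x)\le0\ \text{ for all } u\in P(v)\}.$$

We assume that unreachable leaves have been deleted. Then $P_v$ is the closure of the set of inputs routed to $v$ (Anonymous, 2027, Lemma A.1).

**The $\delta$-approximate network.** For $\delta>0$, the network of Anonymous (2027) computes

$$h_v=\alpha\Big(\delta-\sum_{u\in P(v)}\alpha\big(s_u^v\,p^u(x)\big)\Big) \tag{1}$$

and returns a class $k$ that maximizes the score $\sum_{v:\ell(v)=k}h_v$. Its hidden layers have $2(m-1)$ and $m$ neurons.

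**Stability.** We allow adversarial errors in the inner products with the input. All later operations are exact.

**Definition 3.1 (Stable reader).** A *reader* consists of a finite list $W$ of unit vectors and a map $\Psi$ from $\mathbb R^W$ to the labels. Readings $y\in\mathbb R^W$ are *admissible* for $x$ if $|y_w-w\cdot x|\le\eta$ for all $w\in W$. The reader is *$(\eta,\rho)$-stable* for $\mathcal S$ if

$$\operatorname{dist}\big(x,\ f_{\mathcal S}^{-1}(\Psi(y))\big)\le\rho$$

for every $x\in\mathbb R^n$ and all readings $y$ admissible for $x$.

In particular, a stable reader agrees with $\mathcal S$ at every input farther than $\rho$ from the other classes. Both the tree and the network in Equation 1 are readers with $W=(w^u)_u$, where the two neurons of a node share one reading.

**Running example.** Let $0<\theta<\pi/2$. The root has the predicate $p^{u_0}(x)=x_2$ and the left leaf $v_1$. Its right child has the predicate $p^{u_1}(x)=x_2\cos\theta-x_1\sin\theta$, the left leaf $v_2$, and the right leaf $v_3$. Leaf $v_i$ has label $i$. Class 2 is a wedge of angle $\theta$ with its apex at the origin, and $\kappa_{\mathcal S}=1/\sin\theta$.

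At $\bar x=(-\kappa_{\mathcal S}\eta/2,\,0)$ the predicates equal $(0,\eta/2)$, and they may be read as $(\eta,-\eta/2)$. Then $h_{v_2}=\delta$ exceeds both other activations. For every $\delta$, the network therefore returns class 2, which is at distance $\kappa_{\mathcal S}\eta/2$ from $\bar x$.

## 4 Stable Transformation by Shifting Biases

The failure at $\bar x$ occurs because small errors widen a thin wedge and so move its apex far. Narrowing the wedge prevents this, but it widens the neighboring leaves, which may be wedges as well. Templates let us coordinate the shifts over the whole tree.

### 4.1 Construction Rules

**Templates.** A *template* assigns a number $t_u$ to each internal node. Its cells and its *shifted predicates* are

$$C_v=\{z: s_u^v(w^u\cdot z-t_u)\le0\ \text{ for all } u\in P(v)\},\qquad \tilde p^u=p^u+t_u .$$

The *shifted tree* and the *shifted network* use $\tilde p^u$ in place of $p^u$. They are related to $\mathcal S$ by the identity

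$$p^u(x+z)=\tilde p^u(x)+(w^u\cdot z-t_u). \tag{2}$$

**Lemma 4.1.** *If the shifted tree routes $x$ to $v$, then $x+C_v\subseteq P_v$.*

**The ball template.** Give each leaf a radius $r_v\ge0$. For an internal node $u$, let $r_u$ be the sum of the radii of the leaves below it. Set $\tau_{\rm root}=0$ and proceed downward. At a node $u$ with children $L$ and $R$, define

$$\tau_L=\tau_u-r_R\,w^u,\qquad \tau_R=\tau_u+r_L\,w^u,\qquad t_u=w^u\cdot\tau_u+r_L-r_R. \tag{3}$$

This replaces a ball by two tangent balls inside it and places the threshold between them. The whole template takes $O(mn)$ arithmetic operations.

**Lemma 4.2.** *Every leaf satisfies $B(\tau_v,r_v)\subseteq C_v$ and $\|\tau_v\|\le\sum_{v'\ne v}r_{v'}$.*

In the example, equal radii $r$ give $t_{u_0}=-r$ and $t_{u_1}=r\cos\theta$. The floor of the wedge rises by $r$ and its ceiling drops by $r$. For $r=\eta+\delta$, every admissible reading of $\tilde p^{u_0}(\bar x)$ is at most $-\delta$. Only $v_1$ is then active, and the network returns $f_{\mathcal S}(\bar x)=1$.

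### 4.2 Approximation Guarantee

**Theorem 4.3 (Condition-free guarantee).** *Let $\eta\ge0$ and $\delta>0$.*

*(a) With all radii equal to $\eta$, the shifted tree is $(\eta,(m-1)\eta)$-stable for $\mathcal S$.*

*(b) With all radii equal to $\eta+\delta$, the shifted network is $(\eta,(m-1)(\eta+\delta))$-stable for $\mathcal S$. Its largest score is at least $\delta$, and every class with a positive score equals $f_{\mathcal S}(x+\tau_v)$ for some leaf $v$.*

The proofs are given in Appendix A. For $\eta=0$, part (b) is the guarantee of Anonymous (2027, Theorem 5.2) with $m-1$ in place of $\kappa_{\mathcal S}$. The nearby input is also explicit, since it is one of $m$ fixed translates of $x$.

One might expect to do better by repeating predicates with several biases, or by processing the readings with a larger network. Neither helps.

**Theorem 4.4 (Optimality).** *Let $m\ge2$, $\eta>0$, and $\rho<(m-1)\eta$. For every binary tree shape with $m$ leaves, there is a two-class DT of that shape on $\mathbb R^2$ for which no reader with directions among the vectors $\pm w^u$ is $(\eta,\rho)$-stable.*

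The proof is given in Appendix B. Together with Theorem 4.3(a), it shows that the optimal constant is exactly $m-1$.

## 5 Stable Transformation with Redundant Predicates

Theorem 4.4 leaves open the use of other directions. Reading the coordinates of $x$ gives distortion $\eta\sqrt n$, and orthonormalizing the normals along each path gives $\eta\sqrt d$. For unbalanced trees in high dimension, both bounds are of order $\eta\sqrt m$.

Locating the input more accurately is expensive. For any $N$ directions, a scaled Gaussian vector gives two inputs that have common admissible readings and lie at distance $\Omega(\eta\sqrt{n/\ln(2N)})$. We show that a nearby *label* can nevertheless be recovered within $O(\eta\sqrt{\ln m})$.

### 5.1 Transformation Procedure

**The Gaussian template.** Choose the thresholds $t_u$ from the root downward, dividing the Gaussian measure of each cell in proportion to the numbers of leaves on the two sides. This is possible by continuity, and it gives $\gamma(C_v)=1/m$ for every leaf. Each cell then contains a ball of constant radius in all but $O(\log m)$ directions.

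**Lemma 5.1.** *For every leaf $v$, there are a point $\mu_v$ and a subspace $F_v$ with $\|\mu_v\|^2+\dim F_v\le2\ln m$ such that*

$$s_u^v(w^u\cdot\mu_v-t_u)\le-\tfrac13\operatorname{dist}(w^u,F_v)\qquad\text{for all }u\in P(v). \tag{4}$$

A leaf of $\mathcal S$ may be thin in different directions at different places. The template lets us use a single subspace $F_v$ for all inputs.

Fix $\eta>0$, and set $\sigma=6\eta$ and $\delta=\eta/m^3$. Let $\xi_1,\dots,\xi_J$ be a sample from $\gamma$, drawn once and stored in the biases.

**Layer 2.** For each leaf $v$, choose an orthonormal basis $(f_{v,i})_i$ of $F_v$. For each $u\in P(v)$, write

$$w^u=\sum_i(w^u\cdot f_{v,i})f_{v,i}+\omega_{v,u}\,g_{v,u},\qquad \omega_{v,u}=\operatorname{dist}(w^u,F_v),$$

where $g_{v,u}$ is a unit vector, omitted if $\omega_{v,u}=0$. The list $W$ consists of all $f_{v,i}$ and $g_{v,u}$. The neurons $\alpha(y_w)$ and $\alpha(-y_w)$ pass each reading to the next layer.

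**Layer 3.** Each leaf forms its own estimates of its predicates,

$$\hat p_v^u=\sum_i(w^u\cdot f_{v,i})\,y_{f_{v,i}}+\omega_{v,u}\,y_{g_{v,u}}+b^u .$$

For each $v$, each $u\in P(v)$, and each $j\le J$, we introduce the neuron

$$z_{v,u,j}=\alpha\Big(s_u^v\big(\hat p_v^u+\sigma\,w^u\cdot(\mu_v+\xi_j)\big)+\eta\,\omega_{v,u}+\delta\Big). \tag{5}$$

**Layers 4 and 5.** As in Equation 1, we set $h_{v,j}=\alpha\big(\delta-\sum_{u\in P(v)}z_{v,u,j}\big)$. The score of class $k$ is $\sum_{v:\ell(v)=k}\sum_jh_{v,j}$.

### 5.2 Approximation Guarantee

**Theorem 5.2 (Logarithmic guarantee).** *For a suitable $J=O(m^9)$, with probability at least $1/2$ over the sample, this five-layer network is*

$$\big(\eta,\ 27\,\eta\sqrt{\ln m}\,\big)\text{-stable for }\mathcal S.$$

*It reads at most $3md$ directions and has $O(m^{11})$ hidden neurons.*

The proofs of Lemma 5.1 and Theorem 5.2 are given in Appendix C. One successful sample works for all inputs and all admissible errors simultaneously.

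The construction separates two kinds of error. Errors within $F_v$ amount to moving the input by at most $\eta\sqrt{2\ln m}$. The remaining errors need not correspond to any movement of the input, but the slack in Equation 4 absorbs them.

## 6 Applications

We apply the ball template to two further steps of a deployment workflow. Both proofs are given in Appendix D.

### 6.1 Pruning

Anonymous (2027) prunes branches that contain no point of margin $\delta$ and evaluates the effect experimentally. Deletion alone has no condition-free guarantee. Suppose that the sibling subtree of a thin leaf $\{0<x_2\le\varepsilon\}$ contains the wedge $\{\varepsilon<x_2\le\varepsilon+\theta x_1\}$. Deleting the thin leaf moves the apex of the wedge by more than $\varepsilon/\theta$. Shifting the biases first prevents this.

**Corollary 6.1 (Pruning).** *Let $Z$ be a set of leaves such that, for each $v\in Z$, the cell $P_v$ contains no ball of radius $r_v$. By shifting biases and deleting $Z$, one obtains a tree $\mathcal S_Z$ whose label at every $x$ is assigned by $\mathcal S$ on a set at distance at most $\sum_{v\in Z}r_v$ from $x$.*

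The sum cannot be improved. To see this, let $Z$ consist of consecutive intervals on the line, of lengths just below $2r_v$, with a label used nowhere else.

For the margin rule, we take $r_v=\delta$. Converting $\mathcal S_Z$ by Theorem 4.3(b) then gives a total distortion of at most

$$|Z|\delta+(m-|Z|-1)(\eta+\delta)\le(m-1)(\eta+\delta).$$

Thus pruning reduces the network without weakening its guarantee.

### 6.2 Quantization

**Corollary 6.2 (Rounding).** *Let $R,\rho>0$ and $b=\lceil\log_2(m(R\sqrt n+1)/\rho)\rceil$. There is a tree with the shape and labels of $\mathcal S$, and with all coefficients in $2^{-b}\mathbb Z$, whose label at every $x\in B(0,R)$ is assigned by $\mathcal S$ on a set at distance at most $\rho$ from $x$.*

The number of bits does not depend on the angles between the predicates.

## 7 Conclusion

We determined how much distortion is unavoidable when a DT is converted into a network whose predicates are evaluated inexactly. With the tree's own predicates, the optimal worst-case factor is exactly $m-1$, and the existing four-layer network approaches it as $\delta\to0$ after a change of biases. With polynomially many redundant predicates, the factor falls to $O(\sqrt{\log m})$. Neither bound depends on the condition number or on the dimension.

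**Limitations and future work.** Our results are worst-case guarantees, and we report no experiments. For a well-conditioned tree with many leaves, the unshifted network may have the better bound. The error model covers only the inner products with the input. The network of Section 5 is defined through Gaussian integrals, and its size has not been optimized. We do not know whether polynomially many directions can give a constant factor.

## References

A. Akopyan and R. Karasev. Kadets-type theorems for partitions of a convex body. *Discrete & Computational Geometry*, 48, 2012.

Anonymous. δ-approximate structural transformation of decision trees into fixed-depth neural networks. Submitted to ICLR, 2027.

A. Bezdek and K. Bezdek. A solution of Conway's fried potato problem. *Bulletin of the London Mathematical Society*, 27, 1995.

F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

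J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures & Algorithms*, 53, 2018.

S. Fortune. Vertex-rounding a three-dimensional polyhedral subdivision. *Discrete & Computational Geometry*, 22, 1999.

L. Guibas, D. Salesin, and J. Stolfi. Epsilon geometry: Building robust algorithms from imprecise computations. In *Symposium on Computational Geometry*, 1989.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

V. Kadets. Coverings by convex bodies and inscribed balls. *Proceedings of the American Mathematical Society*, 133, 2005.

S. Karlin, F. Proschan, and R. E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics*, 11, 1961.

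A. Kumar. A gap between decision trees and neural networks. arXiv:2601.03919, 2026.

S. P. Panda, B. Genest, and A. Easwaran. Approximation-free differentiable oblique decision trees. arXiv:2605.07837, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

I. K. Sethi. Entropy nets: From decision trees to neural networks. *Proceedings of the IEEE*, 78, 1990.

M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22, 1994.

## A Proofs of Lemmas 4.1 and 4.2 and Theorem 4.3

*Proof of Lemma 4.1.* Let $z\in C_v$ and $u\in P(v)$. After multiplying Equation 2 by $s_u^v$, both terms on the right are nonpositive. Hence $x+z\in P_v$. □

*Proof of Lemma 4.2.* Write $B_u=B(\tau_u,r_u)$ for every node, and let $u$ have children $L$ and $R$. By Equation 3,

$$\|\tau_L-\tau_u\|+r_L=\|\tau_R-\tau_u\|+r_R=r_u,$$

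so $B_L,B_R\subseteq B_u$. Moreover,

$$\max_{z\in B_L}w^u\cdot z=w^u\cdot\tau_u-r_R+r_L=t_u=\min_{z\in B_R}w^u\cdot z .$$

Since the balls along a path are nested, $B_v$ lies on the correct side of the threshold of every ancestor. Thus $B_v\subseteq C_v$. Finally, $B_v\subseteq B(0,r_{\rm root})$ gives $\|\tau_v\|\le r_{\rm root}-r_v$. □

*Proof of Theorem 4.3.* Let all radii equal $r$. Lemma 4.2 gives $\|\tau_v\|\le(m-1)r$ and $s_u^v(w^u\cdot\tau_v-t_u)\le-r$. Let $\hat p^u$ be the value of $\tilde p^u$ computed from admissible readings, so that $|\hat p^u-\tilde p^u(x)|\le\eta$. By Equation 2,

$$s_u^v\,p^u(x+\tau_v)\le s_u^v\,\hat p^u+\eta-r\qquad\text{for all }u\in P(v). \tag{6}$$

(a) Let $r=\eta$, and let $v$ be the leaf reached by following the signs of the $\hat p^u$. Then $s_u^v\hat p^u\le0$ along its path, so $x+\tau_v\in P_v$ by Equation 6. The claim follows because $P_v$ lies in the closure of $f_{\mathcal S}^{-1}(\ell(v))$.

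(b) Let $r=\eta+\delta$. The leaf reached by following the signs of the $\hat p^u$ has activation $\delta$, so the largest score is at least $\delta$. A class with a positive score has a leaf $v$ with $h_v>0$. For this leaf, $s_u^v\hat p^u<\delta$ for every $u\in P(v)$, so the left side of Equation 6 is strictly negative. Hence $\mathcal S$ routes $x+\tau_v$ to $v$. This applies in particular to the returned class. □

## B Proof of Theorem 4.4

By scaling, assume that $\eta=1$. Fix $0<\varepsilon<1$ and put $\theta=\varepsilon/(2m)$.

**The tree.** Number the internal nodes $1,\dots,m-1$ and the leaves $0,\dots,m-1$ from left to right, so that node $i$ lies between leaves $i-1$ and $i$. Label each leaf by its parity. Give node $i$ the predicate

$$p^i(x)=\frac{x_2-\lambda_i(x_1)}{\sqrt{1+\theta^2}},\qquad \lambda_i(x_1)=2(1-\varepsilon)i+(-1)^i\theta x_1 .$$

On the line $x_1=0$ the thresholds increase with $i$, so every leaf is reachable. Leaf $i$ lies in the right subtree of node $i$ and in the left subtree of node $i+1$, whenever these nodes exist. Its inputs therefore satisfy

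$$\lambda_i(x_1)<x_2\le\lambda_{i+1}(x_1),$$

with one inequality omitted for the outer leaves $0$ and $m-1$.

**Two indistinguishable inputs.** Let $x^\pm=(\pm1/\theta,\,(1-\varepsilon)m)$. Every normal satisfies $|w^i\cdot(x^+-x^-)|\le2$. The exact readings of the midpoint are thus admissible for both inputs, and the reader returns a single label on these readings.

**Inner leaves.** For $1\le i\le m-2$,

$$\lambda_{i+1}(x_1)-\lambda_i(x_1)=2(1-\varepsilon)-2(-1)^i\theta x_1 .$$

On $B(x^+,m)$ we have $\theta x_1\ge1-\varepsilon/2$, so this difference is negative for even $i$. Hence no even inner leaf meets $B(x^+,m)$. Similarly, no odd inner leaf meets $B(x^-,m)$.

**Outer leaves.** Put $G=(1-\varepsilon)(m-2)+1$, and note that $G<m$. The point $x^+$ lies at vertical distance $G$ above the line that bounds leaf $0$. If $m-1$ is even, $x^+$ also lies at vertical distance $G$ below the line that bounds leaf $m-1$. If $m-1$ is odd, the latter statement holds for $x^-$.

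Consequently, the even class is at distance at least $G/\sqrt{1+\theta^2}$ from $x^+$, and the odd class is at least as far from $x^-$. As $\varepsilon\to0$, this bound tends to $m-1>\rho$. For small $\varepsilon$, either answer therefore violates stability at one of the two inputs. □

## C Proofs of Lemma 5.1 and Theorem 5.2

We use the following standard results.

1. Among densities with a given covariance matrix, the Gaussian has the largest differential entropy.
2. Marginals of a log-concave density are log-concave (Prékopa, 1973). A nonnegative random variable $U$ with a log-concave density satisfies $\mathbb EU^2\le2(\mathbb EU)^2$ (Karlin et al., 1961).
3. For a family of sets of VC dimension at most $D$, a sample of size $O((D+\ln(1/\beta))/\varepsilon^2)$ estimates all their probabilities within $\varepsilon$, except with probability $\beta$ (Talagrand, 1994).

*Proof of Lemma 5.1.* Let $X$ be a standard Gaussian vector conditioned on $C_v$. Let $\mu_v$ be its mean, and let $\Sigma$ be its covariance matrix, with eigenvalues $\lambda_1,\dots,\lambda_n>0$. On $C_v$, the density of $X$ is $m$ times the Gaussian density. Its entropy is therefore

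$$-\ln m+\tfrac n2\ln(2\pi)+\tfrac12\Big(\|\mu_v\|^2+\sum_i\lambda_i\Big).$$

By Result 1, this is at most $\tfrac n2\ln(2\pi e)+\tfrac12\sum_i\ln\lambda_i$. Rearranging gives

$$\|\mu_v\|^2+\sum_i(\lambda_i-1-\ln\lambda_i)\le2\ln m .$$

Every summand is nonnegative, and it exceeds $1$ when $\lambda_i<1/9$. Let $F_v$ be the span of the eigenvectors with $\lambda_i<1/9$. Then $\|\mu_v\|^2+\dim F_v\le2\ln m$.

For $u\in P(v)$, the variable $U=-s_u^v(w^u\cdot X-t_u)$ is nonnegative and has a log-concave density. By Result 2,

$$(\mathbb EU)^2\ge\operatorname{Var}U=(w^u)^\top\Sigma\,w^u\ge\tfrac19\operatorname{dist}(w^u,F_v)^2 .$$

Taking square roots gives Equation 4. □

*Proof of Theorem 5.2.* Put $\Lambda=\sqrt{2\ln m}$.

**The sample.** For a leaf $v$, consider the sets

$$\{\xi: s_u^v\,w^u\cdot\xi\le c_u\ \text{ for all }u\in P(v)\},\qquad c\in\mathbb R^{P(v)}. \tag{7}$$

They are preimages of lower orthants under a fixed linear map into $\mathbb R^{P(v)}$, so their VC dimension is at most $|P(v)|\le m$. Apply Result 3 with $\varepsilon=m^{-4}/2$ and $\beta=1/(2m)$, and take a union bound over the leaves. For a suitable $J=O(m^9)$, with probability at least $1/2$, the empirical frequency of every set in Equation 7 is within $m^{-4}/2$ of its Gaussian measure. Fix such a sample.

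**The errors.** Fix $x$ and admissible readings $y$. For each leaf, define

$$e_v=\sum_i(y_{f_{v,i}}-f_{v,i}\cdot x)\,f_{v,i},\qquad x_v(\xi)=x+e_v+\sigma(\mu_v+\xi).$$

Then $\|e_v\|\le\eta\sqrt{\dim F_v}\le\eta\Lambda$ and $|\hat p_v^u-p^u(x+e_v)|\le\eta\,\omega_{v,u}$. The argument $T_{v,u,j}$ of the ReLU in Equation 5 therefore satisfies

$$s_u^v\,p^u(x_v(\xi_j))+\delta\ \le\ T_{v,u,j}\ \le\ s_u^v\,p^u(x_v(\xi_j))+2\eta\,\omega_{v,u}+\delta. \tag{8}$$

**Distant classes have small scores.** If $h_{v,j}>0$, then $T_{v,u,j}<\delta$ for all $u\in P(v)$. By Equation 8, this implies $x_v(\xi_j)\in P_v$.

Suppose that $\operatorname{dist}(x,P_v)\ge19\eta\Lambda$. Since $\|e_v+\sigma\mu_v\|\le7\eta\Lambda$, the convex set $P_v$ lies in a half-space at distance at least $12\eta\Lambda=2\sigma\Lambda$ from $x_v(0)$. Hence

$$\gamma\{\xi: x_v(\xi)\in P_v\}\le\tfrac12e^{-2\Lambda^2}=\tfrac12m^{-4}.$$

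This set has the form of Equation 7, so its empirical frequency is at most $m^{-4}$. Since $h_{v,j}\le\delta$, every class at distance at least $19\eta\Lambda$ from $x$ has score at most $\delta Jm^{-3}$.

**Some class has a large score.** Route $x$ through the tree with predicates $p^u+2\sigma t_u$, and let $v$ be the leaf reached. Then $s_u^v\,p^u(x)\le-2\sigma s_u^vt_u$ for all $u\in P(v)$. With $a=e_v/\sigma$, we obtain

$$s_u^v\,p^u(x_v(\xi))\le\sigma s_u^v(w^u\cdot\mu_v-t_u)+\sigma s_u^v\big(w^u\cdot(\xi+a)-t_u\big).$$

By Equation 4, the first term is at most $-\sigma\omega_{v,u}/3=-2\eta\,\omega_{v,u}$. Equation 8 now gives

$$T_{v,u,j}\le\delta+\sigma s_u^v\big(w^u\cdot(\xi_j+a)-t_u\big).$$

Thus $h_{v,j}=\delta$ whenever $\xi_j$ belongs to

$$A=\big\{\xi: s_u^v\big(w^u\cdot(\xi+a)-t_u\big)\le-\delta/\sigma\ \text{ for all }u\in P(v)\big\}.$$

Let $X$ be as in the proof of Lemma 5.1. Jensen's inequality, together with $\|a\|\le\Lambda/6$ and $\|\mu_v\|\le\Lambda$, yields

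$$\gamma(C_v-a)=\frac1m\,\mathbb E\,e^{a\cdot X-\|a\|^2/2}\ge\frac1m\,e^{-\Lambda^2/6-\Lambda^2/72}\ge m^{-3/2}.$$

The set $A$ is obtained from $C_v-a$ by removing at most $m$ slabs, each of measure at most $\delta/\sigma=m^{-3}/6$. It also has the form of Equation 7. The score of class $\ell(v)$ is therefore at least

$$\delta J\big(m^{-3/2}-\tfrac16m^{-2}-\tfrac12m^{-4}\big)\ge\tfrac34\,\delta Jm^{-3/2}>\delta Jm^{-3},$$

where both inequalities hold for $m\ge2$. Consequently, every class with the largest score is within distance $19\eta\Lambda<27\eta\sqrt{\ln m}$ of $x$.

**Size.** Since $m\le2^d$, we have $|W|\le m(d+2\ln m)\le3md$. The hidden layers have at most $6md$, $Jmd$, and $Jm$ neurons, and $d\le m-1$. □

## D Proofs of Corollaries 6.1 and 6.2

*Proof of Corollary 6.1.* Use the ball template with the given radii on $Z$ and radius zero elsewhere. If the shifted tree routes $x$ to $v$, then Lemmas 4.1 and 4.2 give $B(x+\tau_v,r_v)\subseteq P_v$. This is impossible for $v\in Z$. These leaves are therefore unreachable and can be deleted without changing any decision. For $v\notin Z$, the same inclusion gives $\operatorname{dist}(x,P_v)\le\|\tau_v\|\le\sum_{v'\in Z}r_{v'}$. □

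*Proof of Corollary 6.2.* Put $\eta=2^{-b}(R\sqrt n+1)\le\rho/m$, and form the shifted tree of Theorem 4.3(a). Round each weight and each shifted bias to the nearest multiple of $2^{-b}$. On $B(0,R)$, this changes each predicate by at most $\eta$. The rounded tree thus makes the same decisions as the shifted tree does on some admissible readings. By Theorem 4.3(a), its distortion is at most $(m-1)\eta\le\rho$. □
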